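# No Last Step: Exact Recovery of Polynomial Value Functions in Discounted Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deterministic episodic MDP, a value function from a $D$-dimensional algebraic family of polynomials can be recovered from $2D$ simulator queries per level, by working backward from the last level. We ask what remains of this in a discounted problem, which has no last level. Our main result is that, for policy evaluation and optimal stopping, $O(Dd\log(2p))$ queries recover the value function exactly, where $d$ is the feature dimension and $p$ is the degree. The bound holds for arbitrary deterministic dynamics under realizability, and it is independent of the discount factor. Linear methods use $\binom{d+p}{p}$ queries. Our second result is that the extra factor $d$ is necessary, even for randomized algorithms. For two-layer polynomial networks of width $k\le d$ and fixed degree at least three, the deterministic query complexity on the unit ball is $\tilde\Theta(dk\min\{d,1/(1-\gamma)\})$. For general control, $D+1$ queries suffice when there are countably many states, whereas on a continuum two actions can force $\Omega((d/2p)^p)$ queries.

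## 1 Introduction

Reinforcement learning (RL) in large state spaces relies on nonlinear approximations of the value function. Most theoretical guarantees handle such a class by embedding it in a linear space. This is expensive: a two-layer network with $k$ neurons and degree-$p$ activations has about $dk$ parameters, but these networks span a space of dimension about $d^p$.

Huang, Huang, Kakade, Lee, Lei, Wang and Yang [HHK+21a] avoided this cost in deterministic episodic MDPs. Suppose that, at each level, the features fill a set of positive measure and $Q^*$ lies in a polynomial family of algebraic dimension $D$. They show that $2D$ random simulator queries per level determine $Q^*$. Their proof is a backward induction: once the next level is solved, a query reveals a value of the current function at a generic point.

Deep RL more commonly trains a single network on a discounted objective. There the induction cannot start. A query at a feature $x$ gives an equation such as
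$$f(x)-\gamma f(x')=r,$$
in which the unknown function occurs twice. The learner can make $x$ generic, but the environment chooses $x'$, and can choose it so that almost all candidates stay consistent. Rollouts avoid this problem only approximately, and their length grows with the effective horizon $H:=1/(1-\gamma)$. This leads to the following question:

> *When there is no last step, does the algebraic dimension still determine how many queries identify the value function, and what takes the place of the horizon?*

For policy evaluation and optimal stopping, we show that **the feature dimension takes the place of the horizon**. The worst-case complexity is $Dd$, up to a logarithm of the degree.

The upper bound comes from a geometric observation. To keep a set of candidates indistinguishable at a generic query, the environment needs an associated algebraic variety to be invariant under multiplication by $\gamma$. A suitable next query forces this variety to lose a dimension or half of its degree. That can happen at most $d\log_2(2p)$ times, however many candidates there are.

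### 1.1 Summary of our results

**Table 1.** Simulator queries in deterministic discounted problems. All upper bounds give exact recovery.

| Setting | Baseline | Our upper bound | Our lower bound |
|---|---|---|---|
| Evaluation or stopping, any family | $\binom{d+p}{p}$ | $O(Dd\log(2p))$ | $\Omega(Dd)$ (R) |
| Evaluation or stopping, rank $k$ | $O(d^p)$ | $O(dk\min\{d,H\log d\})$ | $\Omega(dk\min\{d,H\})$ (Det) |
| Control, countably many states | – | $D+1$ | – |
| Control, two actions, general states | – | – | $\Omega((d/2p)^p)$ (R) |

Some comments on the table:

- (R) marks a lower bound for randomized algorithms, and (Det) one for deterministic algorithms.
- The baseline is exact linear policy evaluation [JPR24], carried out in the space of all degree-$p$ polynomials.
- The first row is Theorems 3.2 and 4.3. Its lower bound uses a family with $p=D$. For a polynomial network with $D$ weights, depth $L$ and a fixed activation, the upper bound is $O(DdL)$.
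- The second row is Corollary 4.2. It assumes a fixed degree $p\ge3$, a width $4\le k\le d$, and features filling the unit ball. For $H\ge d$, the two bounds agree at $\Theta(d^2k)$.
- The last two rows are Theorem 3.1 and Proposition 4.4. The latter already holds with $D=0$.

### 1.2 Related Work

**Discounted RL with exact feedback.** Zanette [Zan21] showed that non-adaptive designs can need exponentially many queries even for linear classes, because successor features can cancel the queried ones. He also observed that an adaptive learner can query where the discount prevents this cancellation. Johnson, Pike-Burke and Rebeschini [JPR24] showed that $d$ adaptive queries solve $d$-dimensional linear policy evaluation exactly when the features cover the unit ball. These are the closest results to ours, and the idea of querying an extreme feature comes from this line of work. Measuring progress by linear dimension, however, gives only the baseline in Table 1.

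**Realizability and stopping.** Wen and Van Roy [WV13] solve deterministic episodic problems with a cost governed by the eluder dimension. Weisz, Amortila and Szepesvári [WAS21] prove exponential lower bounds for linear $Q^*$ with random rewards. Optimal stopping with linear approximation was studied by Tsitsiklis and Van Roy [TV99].

**Algebraic identifiability.** In many settings, $O(D)$ generic measurements identify a member of a $D$-dimensional family [HS80, Son02, BGMV21, HHK+21b]. These results require the whole measurement to be generic, whereas here the environment chooses half of it. We use their method of cutting irreducible components one dimension at a time. The new ingredient is Lemma 3.3, which forces the cuts to happen.

## 2 Preliminaries

A deterministic discounted MDP consists of states $\mathcal S$, actions $\mathcal A$, a transition map $P:\mathcal S\times\mathcal A\to\mathcal S$, a bounded reward $r$, and a known discount $\gamma\in(0,1)$. A simulator query at $(s,a)$ returns $r(s,a)$ and $P(s,a)$. No continuity is assumed of either map. As in the polynomial results of [HHK+21a], observations are exact and only queries are counted. We consider three problems.

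- **Control.** Recover the unique bounded solution of $Q^*(s,a)=r(s,a)+\gamma\sup_{a'}Q^*(P(s,a),a')$.
- **Optimal stopping.** At a state $s$, the agent either stops and receives $G(s)$, or receives $r(s)$ and moves to $P(s)$. The payoff $G$ is bounded above and may be $-\infty$. The target is the continuation value, the bounded solution of
$$Q^*(s)=r(s)+\gamma\max\{Q^*(P(s)),\,G(P(s))\}.\tag{1}$$
It is optimal to stop when $G(s)\ge Q^*(s)$. A query at $s$ returns $r(s)$, $P(s)$ and $G(P(s))$. Charging separately for $G$ doubles our bounds.
- **Policy evaluation.** This is (1) with $G\equiv-\infty$. It covers $Q^\pi$ for a given deterministic policy $\pi$ in any deterministic MDP: treat $(s,a)$ as a state whose successor is $(s',\pi(s'))$, with $s'=P(s,a)$.

### 2.1 Function approximation

The learner knows a feature map $\phi$ from the domain of $Q^*$ to $\mathbb R^d$, with image $X$. It also knows a family $\mathcal F$ of real polynomials of degree at most $p$, where $p\ge1$. Let $\mathcal V$ be the Zariski closure of $\mathcal F$ in the space of complex polynomials of degree at most $p$. The *algebraic dimension* of $\mathcal F$ is $D=\dim\mathcal V$.

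The next two assumptions are the stationary versions of those in [HHK+21a]. They are in force throughout.

**Assumption 2.1 (Realizability).** $Q^*=f^*\circ\phi$ for some $f^*\in\mathcal F$.

**Assumption 2.2 (Features).** $X$ is bounded and has positive Lebesgue measure.

**Example 2.3 (Rank $k$).** Let $\mathcal F_{k,p}$ consist of the functions $\sum_{i=1}^k\lambda_i\langle v_i,x\rangle^{p_i}$ with $1\le p_i\le p$. Over $\mathbb C$, each $\lambda_i$ can be absorbed into $v_i$. Applying Claim C.1(a) to each choice of exponents gives $D\le dk$ and $\deg\mathcal V\le p^{k+dk}$.

**Example 2.4 (Deep networks).** Networks with $N$ weights, $L$ hidden layers and a polynomial activation of degree $b$ have $D\le N$ and $p\le b^L$.

**Notation.** The degree of a complex algebraic set is the sum of the degrees of its irreducible components. We write $\|h\|=\sup_X|h|$ and $[n]=\{1,\dots,n\}$. To *query $x\in X$* is to query any preimage of $x$ under $\phi$. Finally,
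$$\ell:=\lfloor d\log_2(2p)\rfloor+1 .$$

## 3 Polynomial Realizability with Discounting

This section gives the upper bounds. Their proofs are in Appendix A.

### 3.1 Warmup: countably many states

When there are only countably many possible successors, the environment has too little freedom to cancel a random query. The action set may be arbitrary. Write $V_f(s)=\sup_af(\phi(s,a))$.

**Theorem 3.1.** *Consider a control problem in which $P$ has countable range. Draw $x_1,\dots,x_{D+1}$ independently and uniformly from $X$. Query them to obtain rewards $r_i$ and successors $s_i'$. Almost surely, $f^*$ is the only $f\in\mathcal F$ with $f(x_i)=r_i+\gamma V_f(s_i')$ for all $i$.*

For each fixed tuple of successors, the bad query tuples form a null set, and we take a countable union. On a continuum of states this argument fails, and adaptivity becomes necessary [Zan21].

### 3.2 Policy evaluation and optimal stopping

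We now allow any state space.

**Theorem 3.2.** *For every $\gamma\in(0,1)$, Algorithm 1 recovers $f^*$ exactly in any optimal stopping or policy evaluation problem. It is deterministic and uses at most $(D+2)\ell$ queries.*

If two candidates both satisfy $f(x)=r+\gamma f(x')$, their difference $h$ satisfies $h(x)=\gamma h(x')$. The next lemma shows that the environment cannot maintain such identities for long.

**Lemma 3.3 (Elimination).** *There is a rule* Probe *that assigns, to every finite nonempty set $J$ of nonzero complex polynomials of degree at most $p$, a point of $X$ at which no member of $J$ vanishes, and that has the following property. Repeatedly set $x=\mathrm{Probe}(J)$, let an adversary choose $x'\in X$, and replace $J$ by*
$$\{h\in J:\ h(x)=\gamma h(x')\}.$$
*Then $J$ is empty after at most $\ell$ rounds.*

The bound depends neither on the size of $J$ nor on the dimension of its span. Progress is measured instead on the variety $Y_J$ traced out by $x\mapsto(h(x))_{h\in J}$. Probe selects a generic point $y\in Y_J$ that is attained on $X$, while $y/\gamma$ is not. After the first round, $Y_J$ is invariant under multiplication by $\gamma$. From then on, the surviving coordinates must fail to separate $y/\gamma$ from some other point of $Y_J$. Projecting onto them therefore lowers the dimension or at least halves the degree.

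---

**Algorithm 1: Exact recovery for optimal stopping**

1. Set $W\leftarrow\mathcal V$.
2. For $i=D,D-1,\dots,0$:
   - If $i\ge1$, choose two distinct points on each $i$-dimensional irreducible component of $W$, and let $J$ be the set of their differences. If $i=0$, let $J$ be the set of all differences of distinct points of $W$.
   - While $J\neq\emptyset$:
     - Query $x=\mathrm{Probe}(J)$. Observe the reward $r$, the successor feature $x'$ and the successor payoff $g$.
     - Let $C=\{f:f(x)=r+\gamma f(x')\}$ and $T=\{f:f(x)=r+\gamma g\}$, with $T=\emptyset$ if $g=-\infty$.
     - Set $W\leftarrow W\cap(C\cup T)$ and $J\leftarrow\{h\in J:h(x)=\gamma h(x')\}$.
3. Discard the non-real members of $W$.
4. While $W$ contains distinct $f_1,f_2$: query an $x$ with $|(f_1-f_2)(x)|>\gamma\|f_1-f_2\|$, and keep only those $f\in W$ with $f(x)=r+\gamma\max\{f(x'),g\}$.
5. Return the remaining member of $W$.

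---

### 3.3 Short effective horizons

When $H$ is much smaller than $d$, one query can be made to cut a sizable fraction of the components. Recovery is still exact.

**Theorem 3.4.** *Suppose $X$ contains a ball and is contained in the concentric ball $\kappa$ times as large. In any optimal stopping or policy evaluation problem, a deterministic algorithm recovers $f^*$ with at most*
$$2\ell+\Big\lceil 22\,Hp\,\ln(16\kappa d)\,\ln\big(4^D\deg\mathcal V\big)\Big\rceil$$
*queries.*

The algorithm tracks a weighted count of components, in the spirit of the splitting arguments used in active learning [Das05].

## 4 Necessity of the Feature Dimension Factor

The constructions for this section are in Appendix B.

### 4.1 Low-rank polynomials

**MDP construction.** The rank-$k$ family contains $\Omega(d)$ linear spaces, each of dimension $\Omega(dk)$. Each space consists of multiples of its own input coordinate. The transition sets the few largest of these coordinates to zero and divides the others by $\gamma$. This keeps the state in the unit ball, and a query gives information only about the spaces whose coordinates were set to zero.

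**Theorem 4.1.** *Let $p\ge3$, $4\le k\le d$ and $\gamma\in(0,1)$. There are policy evaluation problems realized by $\mathcal F_{k,p}$, with $X$ the unit ball, a known transition map, and rewards and values in $[-1,1]$, on which every deterministic algorithm guaranteeing $\|\hat f-f^*\|<1$ makes at least*
$$\tfrac13\lfloor k/4\rfloor\,\lfloor d/3\rfloor\,\min\{\lfloor d/3\rfloor,H\}$$
*queries.*

Together with Example 2.3 and Theorems 3.2 and 3.4, this gives the following.

**Corollary 4.2.** *Fix $p\ge3$, let $4\le k\le d$, and let $X$ be the unit ball. For $\mathcal F_{k,p}$, the deterministic query complexity of exact policy evaluation, and of exact optimal stopping, is $\Omega(dk\min\{d,H\})$ and $O(dk\min\{d,H\log d\})$.*

### 4.2 Randomized algorithms

A random query can quickly detect which linear space contains $f^*$ in the construction above. To defeat this, we hide each space's reward at the end of a random path, and use additional random coefficients to conceal where the path ends.

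**Theorem 4.3.** *For all even $D,d\ge2$ there are a family of dimension $D$ and degree $p=D$, a feature set $X\subset\mathbb R^d$, and $\gamma_0<1$ such that the following holds for every $\gamma\in[\gamma_0,1)$. Any randomized policy evaluation algorithm that achieves $\|\hat f-f^*\|<1/2$ with probability at least $2/3$, on all instances with rewards and values in $[0,2]$, needs at least $Dd/200$ queries.*

### 4.3 Two continuing actions

In optimal stopping, only one action leads to a state of unknown value. Under Assumptions 2.1 and 2.2, Theorem 3.2 does not extend to two such actions.

**Proposition 4.4.** *For $d\ge2p$ there is a finite family of degree-$p$ monomials, so that $D=0$, and a class of two-action control problems realized by it, on which finding an optimal policy with probability at least $2/3$ takes at least $\frac23(d/2p)^p-1$ queries.*

The proof places monomials of the kind used in [HHK+21a] on the leaves of the standard search tree of [KMN02].

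## 5 Conclusions

For deterministic policy evaluation and optimal stopping, algebraic dimension continues to control exact recovery when there is no last step. The horizon is replaced by the feature dimension, and this factor cannot be removed.

Our algorithms use exact observations, and we make no claim of computational efficiency. We have not determined whether the factor $\log(2p)$ is needed, or whether randomization helps for the particular family $\mathcal F_{k,p}$. It also remains open whether a bound independent of $\gamma$ holds for ReLU networks, and whether two-action control with polynomial families becomes tractable when $X$ is exactly a ball.

## A Omitted Proofs in Section 3

### A.1 Proof of Theorem 3.1

Let $n=D+1$ and fix a tuple $(s_1',\dots,s_n')$ in the range of $P$. For $f\in\mathcal F$, define
$$e_{i,f}(x)=f(x)-f^*(x)-\gamma\big(V_f(s_i')-V_{f^*}(s_i')\big).$$
If these are the observed successors, then $f$ is consistent with the data exactly when $e_{i,f}(x_i)=0$ for all $i$. Since $X$ is bounded, $V_f(s_i')$ is Lipschitz in the coefficients of $f$.

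For $f\ne f^*$, the polynomial $e_{i,f}$ is nonzero. This is clear if $f-f^*$ is nonconstant, and if $f-f^*=c$ then $e_{i,f}=(1-\gamma)c$. Hence, whenever $e_{i,f}(x_i)=0$, there are a multi-index $\beta_i$ and a coordinate $l_i$ with
$$\partial^{\beta_i}e_{i,f}(x_i)=0,\qquad \partial_{l_i}\partial^{\beta_i}e_{i,f}(x_i)\neq0.\tag{2}$$

Fix one of the finitely many choices of $(\beta_i,l_i)_{i\le n}$. Let $\Sigma$ be the set of $(f,x_1,\dots,x_n)\in\mathcal F\times\mathbb R^{nd}$ satisfying (2) for all $i$. Each point of $\Sigma$ has a box neighborhood on which the first expression in (2) is Lipschitz and the second is bounded away from zero. By the mean value theorem, on the part of $\Sigma$ in this box, the coordinates $x_{i,l_i}$ are Lipschitz functions of $f$ and the other $n(d-1)$ coordinates.

The real points of $\mathcal V$ form a finite union of smooth manifolds of dimension at most $D$ [BCR98, §§2.8–2.9]. Countably many boxes cover $\Sigma$, so $\Sigma$ has Hausdorff dimension at most $D+n(d-1)=nd-1$. Its projection to $(x_1,\dots,x_n)$ is therefore null. A union over the countably many successor tuples finishes the proof. ∎

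### A.2 Proof of Lemma 3.3

In this proof, "open", "closed" and "dense" refer to the Zariski topology. Let $F_J(x)=(h(x))_{h\in J}$, and let $Y_J\subseteq\mathbb C^J$ be the closure of $F_J(\mathbb C^d)$. It is irreducible. Define
$$\Phi(J)=\dim Y_J+\log_2\deg Y_J .$$
By Claim C.1(a), $\Phi(J)\le d\log_2(2p)$.

Call $J$ *invariant* if $\gamma Y_J=Y_J$. For nonempty $I\subseteq J$, the coordinate projection $\pi_I:Y_J\to Y_I$ has dense image. Thus preimages of proper closed sets are proper closed sets, and $I$ is invariant whenever $J$ is. Call $\pi_I$ *generically injective* if there is a nonempty open $U_I\subseteq Y_I$ each of whose points has exactly one preimage in $Y_J$.

**Step 1: the exceptional set.** Let $B\subseteq Y_J$ be the union of the following sets:

1. $\{y:y_h=0\}$, for each $h\in J$;
2. $\{y:\pi_Iy\in\gamma Y_I\}$, for each nonempty $I\subseteq J$ that is not invariant;
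3. if $J$ is invariant, $\{y:\pi_Iy\notin\gamma U_I\}$, for each $I$ such that $\pi_I$ is generically injective.

Each is a proper closed subset of $Y_J$. For type 1, this is because $h\ne0$. For type 2, $Y_I$ and $\gamma Y_I$ are distinct irreducible varieties of equal dimension, so $Y_I\not\subseteq\gamma Y_I$. For type 3, $\gamma U_I$ is a nonempty open subset of $Y_I$. There are finitely many such sets, so $B$ is empty or has dimension less than $\dim Y_J$.

**Step 2: the probe.** For each integer $t\ge0$, the set $\gamma^tB$ cannot contain $Y_J$. Hence $F_J^{-1}(\gamma^tB)$ is a proper algebraic subset of $\mathbb C^d$, and it meets $\mathbb R^d$ in a null set. Choose $x_0\in X$ outside all of these null sets.

The vector $y_0=F_J(x_0)$ is nonzero, and $F_J(X)$ is bounded. So there is a largest $t\ge0$ with $\gamma^{-t}y_0\in F_J(X)$. Put $y=\gamma^{-t}y_0$, and let $\mathrm{Probe}(J)$ be a point $x\in X$ with $F_J(x)=y$. Then
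$$y\in Y_J\setminus B,\qquad y/\gamma\notin F_J(X).\tag{3}$$
In particular, no member of $J$ vanishes at $x$.

**Step 3: one round.** Let $x'\in X$ and $y'=F_J(x')$, and suppose that the surviving set $I$ is nonempty. Then $\pi_Iy=\gamma\pi_Iy'\in\gamma Y_I$. Since $y$ avoids the sets of type 2, $I$ is invariant.

Suppose now that $J$ is also invariant. We claim that
$$\Phi(I)\le\Phi(J)-1.\tag{4}$$
The points $y/\gamma$ and $y'$ both lie in $Y_J$ and have the same projection. They are distinct by (3). If $\pi_I$ were generically injective, their common projection would lie in $U_I$, because $y$ avoids the sets of type 3. That is impossible, so $\pi_I$ is not generically injective.

By Claim C.1(b), either $\dim Y_I<\dim Y_J$ and $\deg Y_I\le\deg Y_J$, or the dimensions agree and $\deg Y_I\le\frac12\deg Y_J$. Both cases give (4).

**Step 4: counting rounds.** A nonempty invariant set $I$ has $\Phi(I)\ge1$. Otherwise $Y_I$ would be a single point fixed by multiplication by $\gamma$, hence the origin, although the members of $I$ are nonzero.

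Suppose a nonempty set $I$ remains after $n\ge1$ rounds. By Step 3, inequality (4) applies in every round after the first. So
$$1\le\Phi(I)\le d\log_2(2p)-(n-1),$$
which gives $n<\ell$. ∎

### A.3 Proof of Theorem 3.2

By (1), $f^*$ is never removed from $W$. By Lemma 3.3, each of the $D+1$ phases of step 2 uses at most $\ell$ queries.

**Phases $i\ge1$.** We show by induction that $\dim W\le i$ when phase $i$ begins. Let $Z$ be an $i$-dimensional component at that time, and let $h=f_1-f_2$ be its chosen difference. Consider the round in which $h$ leaves $J$.

In that round $h(x)\ne\gamma h(x')$, so $f_1$ and $f_2$ are not both in $C$. Also $h(x)\ne0$, so they are not both in $T$. Thus $Z\not\subseteq C$ and $Z\not\subseteq T$. Since $Z$ is irreducible, $Z\cap(C\cup T)$ has dimension at most $i-1$. This holds for every such $Z$, so the phase ends with $\dim W\le i-1$.

**Phase $0$.** Now $W$ is finite. For each $f$ that survives the phase, let $\tau(f)\in[\ell]\cup\{\infty\}$ be the first round of the phase in which $f\notin C$. We claim that $\tau$ is injective.

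Suppose $f_1\ne f_2$ have the same value of $\tau$. If this value is $\infty$, then $f_1-f_2$ never leaves $J$, which contradicts Lemma 3.3. If it is finite, then $f_1-f_2$ is still in $J$ at the start of that round, so $f_1(x)\neq f_2(x)$. But both candidates survive that round outside $C$, so both lie in $T$, a contradiction. Hence at most $\ell+1$ candidates remain.

**Step 4.** A nonzero polynomial $h=f_1-f_2$ has $0<\|h\|<\infty$, so the required query exists. If both candidates satisfied the observed equation, we would have
$$|h(x)|=\gamma\big|\max\{f_1(x'),g\}-\max\{f_2(x'),g\}\big|\le\gamma\|h\|.$$
Each query therefore removes a candidate, and at most $\ell$ further queries leave only $f^*$. ∎

### A.4 Proof of Theorem 3.4

We replace the phases $i\geq 1$ of Algorithm 1. Give each positive-dimensional component $Z$ of $W$ the weight $w_Z=4^{\dim Z}\deg Z$, and let $w=\sum_Zw_Z$. Initially $w\le4^D\deg\mathcal V$.

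If $Z\not\subseteq C$ and $Z\not\subseteq T$, then $Z\cap(C\cup T)$ has smaller dimension and, by Bézout's inequality, degree at most $2\deg Z$. Its components then have total weight at most $w_Z/2$. Otherwise $Z$ is unchanged by the update.

Let $\alpha=1/(p\ln(16\kappa d))\le 1$. Before each query, let $h_Z$ be a difference of two distinct points of $Z$, rescaled so that $\|h_Z\|=1$. Put
$$\Psi(x)=\sum_Zw_Z|h_Z(x)|^\alpha,\qquad\Psi^*=\sup_X\Psi.$$
By Claim C.2, $|h_Z|^\alpha\ge1/e$ on at least half of the inner ball. Averaging over that ball gives $\Psi^*\ge w/(2e)$.

Query a point $x$ with $\Psi(x)\ge\frac12(1+\gamma^\alpha)\Psi^*$, and update $W\leftarrow W\cap(C\cup T)$. If $Z\subseteq C$ then $h_Z(x)=\gamma h_Z(x')$, and if $Z\subseteq T$ then $h_Z(x)=0$. So the unchanged components contribute at most $\gamma^\alpha\Psi(x')\le\gamma^\alpha\Psi^*$ to $\Psi(x)$. Since $|h_Z(x)|\le1$, the other components have total weight at least
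$$\tfrac12(1-\gamma^\alpha)\Psi^*\ \ge\ \frac{\alpha(1-\gamma)}{4e}\,w .$$

Each query thus multiplies $w$ by at most $1-\alpha/(8eH)$. As $8e<22$, after $\lceil22H\alpha^{-1}\ln(4^D\deg\mathcal V)\rceil$ queries we have $w\le1$. Every positive-dimensional component has weight at least $4$, so $W$ is then finite. Phase $0$ and steps 3–5 finish with at most $2\ell$ more queries. ∎

## B Omitted Constructions and Proofs in Section 4

In B.1 and B.2 the state space is $X$ and $\phi$ is the identity. Given a map $P:X\to X$ and a polynomial $f$, the reward
$$r_f(x)=f(x)-\gamma f(P(x))$$
has value function $f$, by telescoping.

### B.1 Proof of Theorem 4.1

Let $m=\lfloor d/3\rfloor$ and $q=\lfloor k/4\rfloor\le m$. Among the coordinates of $x$, choose disjoint blocks $y\in\mathbb R^m$, $z\in\mathbb R^q$ and $c\in\mathbb R^m$. For $j\in[m]$, define the $qm$-dimensional linear space
$$L_j=\Big\{\,y_j\sum_{i=1}^qz_i\langle w_i,c\rangle:\ w_1,\dots,w_q\in\mathbb R^m\Big\}.$$
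A product of three linear forms has rank at most four, because
$$24\,a_1a_2a_3=\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'(a_1+\epsilon a_2+\epsilon'a_3)^3.$$
Hence $L_j\subseteq\mathcal F_{k,p}$.

Let $s=\lceil(1-\gamma^2)m\rceil$, and let $S(x)$ index the $s$ largest values of $|y_j|$, with ties broken by index. The map $P$ sets $y_j$ to zero for $j\in S(x)$, divides the other $y_j$ by $\gamma$, and fixes all remaining coordinates. The new $y$-block has squared norm at most $\gamma^{-2}(1-s/m)\|y\|_2^2\le\|y\|_2^2$, so $P$ preserves the unit ball. For $f\in L_j$,
$$r_f(x)=f(x)\,\mathbf 1\{j\in S(x)\}.$$

Run the algorithm on $f^*=0$, and suppose it makes $n<qm^2/s$ queries. Some index $j$ then belongs to $S(x)$ for fewer than $qm$ of the queries. So there is $f\in L_j$ with $\|f\|=1$ that vanishes at all of those queries.

The instances $f$ and $-f$ produce the same transcript as the instance $0$. The output has error at least $1$ on one of them. Therefore $n\ge qm^2/s$, and the theorem follows from $s\le1+2m/H\le3\max\{1,m/H\}$. ∎

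### B.2 Proof of Theorem 4.3

Let $m=d/2$ and $K=D/2$, and write $x=(t,u)\in\mathbb R^m\times\mathbb R^m$. The family
$$\mathcal F=\bigcup_{j=1}^m\{t_j\,g(u_j):\deg g<2K\}$$
has dimension $D$ and degree $D$.

**A random block.** Fix a small $\lambda\ge0$. Draw a uniform permutation $\sigma$ of $[K]$ and an independent $\xi=(\xi_0,\dots,\xi_{K-1})\sim\mathcal N(0,I_K)$. Call the node $i\in[K]$ *last* if $\sigma(i)=K$. Otherwise define $i^+$ by $\sigma(i^+)=\sigma(i)+1$.

Put $a_i=(1+\lambda)^{\sigma(i)}$, and let $b$ be the polynomial of degree less than $K$ with $b(i)=a_i$ for all $i$. Define
$$\omega(u)=\prod_{i=1}^K(u-i),\qquad h(u)=\sum_{l=0}^{K-1}\xi_lu^l,\qquad g=b+\omega h.$$
Thus $g(i)=a_i$. For $|u-i|\le1/4$, set
$$\eta(u)=\frac{g(u)/a_i-1}{\omega(u)}=\frac1{a_i}\Big(h(u)+\frac{b(u)-a_i}{\omega(u)}\Big),\tag{5}$$
where the singularity at $i$ is removable. On input such a $u$, the *block oracle* returns $\eta(u)$ together with either $i^+$ or the word "last".

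**Lemma B.1.** *For all sufficiently small $\lambda>0$, depending only on $K$, an adaptive strategy making $q\le K$ oracle calls sees "last" with probability at most $q/K+0.01$.*

*Proof.* We may assume that the strategy is deterministic and uses $q$ distinct inputs.

When $\lambda=0$, we have $\eta=h$, which is independent of $\sigma$. After $v$ distinct nodes have revealed their successors, the known edges form $K-v$ path fragments, in uniformly random order. The unvisited nodes are the ends of these fragments, so each is last with probability $1/(K-v)$. The probability of seeing "last" is therefore at most $q/K$.

It remains to show that, for each fixed $\sigma$, the law of the transcript converges in total variation as $\lambda\to0$, uniformly over strategies. Fix distinct inputs $u_1,\dots,u_q$, and consider the divided differences
$$\zeta=\big(\eta[u_1],\ \eta[u_1,u_2],\ \dots,\ \eta[u_1,\dots,u_q]\big).$$
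They are obtained from the observed values by an invertible linear map that does not depend on $\lambda$. By (5), $\zeta=M_\lambda\xi+\mu_\lambda$ for a matrix $M_\lambda$ and a vector $\mu_\lambda$, with $\mu_0=0$.

The entries of $M_0$ are divided differences of monomials, so they are bounded uniformly in the inputs. Its first $q$ columns form a triangular matrix with unit diagonal. Hence $\det(M_0M_0^\top)\ge1$ by the Cauchy–Binet formula. The eigenvalues of $M_0M_0^\top$ thus lie in a compact subset of $(0,\infty)$ that depends only on $K$.

On each interval $|u-i|\le1/3$, the functions $(a_i^{-1}-1)u^l$ and $(b-a_i)/(a_i\omega)$ tend to zero with all their derivatives as $\lambda\to0$. Fixed smooth cutoffs extend them, from the union of the intervals $|u-i|\le1/4$, to functions on $\mathbb R$ whose $C^K$ norms tend to zero. Divided differences are bounded by derivatives. So $M_\lambda-M_0\to0$ and $\mu_\lambda\to0$, uniformly in the inputs. Consequently, the ratio of the two Gaussian densities of $\zeta$ tends to $1$, uniformly over the inputs and over $\zeta$ in any bounded set.

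For an adaptive strategy, the likelihood ratio $\Lambda$ of the transcript is this density ratio evaluated at the realized inputs, by the chain rule for conditional densities. When $\lambda=0$, we have $\|\zeta\|_2\le C_K\|\xi\|_2$ for every strategy. Hence the total variation distance $\mathbb E_0(1-\Lambda)_+$ tends to zero uniformly. ∎

**MDP construction.** Fix $\lambda>0$ as in Lemma B.1, with $(1+\lambda)^{K+1}\le2$. Draw $m$ independent blocks, with polynomials $g_1,\dots,g_m$. Choose $R$ so that, with probability at least $0.99$, every block has $\|\xi\|_2\le R$. Call such a draw *good*. By compactness, there is $\delta\in(0,1/4]$ such that every block of every good draw satisfies
$$|g(u)/a_i-1|\le\lambda/2\quad\text{whenever }|u-i|\le\delta .$$
Set $\gamma_0=1-\lambda/(4m)$ and
$$X=\Big\{t\ge0:\sum_jt_j\le1\Big\}\times\Big(\bigcup_{i=1}^K[i-\delta,i+\delta]\Big)^m.$$

At a state $(t,u)$, select the first index $j$ maximizing $t_j$, and let $i$ be the node nearest to $u_j$. The successor $(t',u')$ is defined as follows.

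- For $l\ne j$, put $t_l'=t_l/\gamma$ and $u_l'=u_l$.
- If $i$ is last in block $j$, put $t_j'=0$ and $u_j'=i$.
- Otherwise put $u_j'=i^+$ and $t_j'=t_j\,g_j(u_j)/(\gamma g_j(i^+))$.

For a good draw, $0\le\gamma t_j'\le t_j\frac{1+\lambda/2}{1+\lambda}\le(1-\lambda/4)t_j$. Since $t_j$ is the largest coordinate, $\gamma\sum_lt_l'\le\gamma_0\sum_lt_l$. So the successor lies in $X$ whenever $\gamma\ge\gamma_0$.

In the third case, $t_j'=t_j\big(1+\omega(u_j)\eta_j(u_j)\big)/(\gamma(1+\lambda))$. Each transition can therefore be computed with one call to the oracle of the selected block.

With this transition map, consider the instances $f_0=0$ and $f_j=t_jg_j(u_j)$ for $j\in[m]$. For a good draw, their rewards and values lie in $[0,2]$, and $\|f_j\|\ge1$. The reward $r_{f_j}$ vanishes unless block $j$ is selected at its last node.

**The lower bound.** Run an algorithm with query budget $n$ on $f_0$ and a random draw, halting it if a successor ever leaves $X$. Let $N_j$ be the number of queries that select block $j$. Let $E_j$ be the event that one of them does so at the last node.

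Fix a good draw, and couple the runs on $f_0$ and $f_j$ using the same internal randomness. They agree outside $E_j$. Both succeed with probability at least $1/3$, and no output is correct for both instances. Averaging over draws gives $\Pr(E_j)\ge0.33$.

The blocks are independent, so the algorithm together with the other blocks is a strategy against the oracle of block $j$. Apply Lemma B.1 to its first $q=\lfloor K/10\rfloor$ calls. With Markov's inequality, this gives
$$\Pr(E_j)\le\Pr(N_j>q)+0.11\le\frac{10\,\mathbb EN_j}{K}+0.11 .$$
Summing over $j$ yields $10n/K\ge0.22m$. Hence $n\ge0.022Km\ge Dd/200$. ∎

### B.3 Proof of Proposition 4.4

Let $b$ be the largest power of two not exceeding $d/p$, and let $N=p\log_2b$. Label $pb$ of the coordinates as $x_{i,c}$, with $i\in[p]$ and $c\in[b]$. Identify $\alpha\in[b]^p$ with a binary word of length $N$, and put $f_\alpha(x)=\prod_ix_{i,\alpha_i}$.

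For a binary word $w$ of length at most $N$, let $\Pi_w$ set $x_{i,c}$ to zero whenever $\alpha_i=c$ is incompatible with $w$ being a prefix of $\alpha$. Then
$$f_\alpha(\Pi_wx)=f_\alpha(x)\,\mathbf 1\{w\text{ is a prefix of }\alpha\}.$$

For each $x\in[0,1]^d$, the MDP has an entry state $x$ and tree states $(w,x)$ with $|w|<N$. There is also an absorbing state with feature $0$ and reward $0$.

- At the entry state $x$, both actions have feature $\gamma^{N/p}x$, give reward $0$, and lead to $(\emptyset,x)$.
- At $(w,x)$, action $a\in\{0,1\}$ has feature $\gamma^{(N-|wa|)/p}\,\Pi_{wa}x$. If $|wa|<N$, it gives reward $0$ and leads to $(wa,x)$. If $|wa|=N$, it gives reward $f_\alpha(x)\mathbf 1\{wa=\alpha\}$ and leads to the absorbing state.

Since $f_\alpha$ is nonnegative on $[0,1]^d$ and homogeneous of degree $p$, induction from the leaves gives $Q^*=f_\alpha\circ\phi$. The features lie in $[0,1]^d$, and those of the entry states fill a cube. So Assumptions 2.1 and 2.2 hold.

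Features and transitions do not depend on $\alpha$, and each query tests at most one guess for $\alpha$. An optimal policy started at $(\emptyset,\mathbf 1)$ must spell out $\alpha$. For uniform $\alpha$, an algorithm with $n$ queries therefore succeeds with probability at most $(n+1)/b^p$. Since $b>d/(2p)$, the claim follows. ∎

## C Technical claims

We use the following standard facts about complex affine algebraic sets [Hei83, Sha13].

- *Bézout's inequality:* $\deg(A\cap B)\le\deg A\cdot\deg B$. The degree bounds the number of irreducible components.
- The image of a polynomial map on an irreducible variety contains a nonempty Zariski open subset $U$ of its closure. If source and image have equal dimension, $U$ can be chosen so that all fibers over $U$ have the same finite size $e\ge1$.
- A generic affine subspace of codimension $\dim Y$ meets an irreducible variety $Y$ in $\deg Y$ points, all lying in any prescribed nonempty open subset.

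The next claim is also standard; we include its short proof.

**Claim C.1.**

(a) *If $Y$ is the closure of the image of a map $F:\mathbb C^n\to\mathbb C^N$ whose coordinates are polynomials of degree at most $p$, then $\dim Y\le n$ and $\deg Y\le p^{\dim Y}$.*

(b) *Let $Z$ be irreducible, let $\pi$ be linear, and let $Y$ be the closure of $\pi(Z)$. Then $\deg Y\le\deg Z$. If $\dim Y=\dim Z$ and the generic fiber has $e$ points, then $e\deg Y\le\deg Z$.*

*Proof.* In both cases, choose an affine subspace $A$ of codimension $\dim Y$ that meets $Y$ in $\deg Y$ points, all in the open set $U$ above. The preimage of $A$ is a disjoint union of $\deg Y$ nonempty fibers, so it has at least $\deg Y$ components.

In (a), this preimage is defined by $\dim Y$ equations of degree at most $p$, so its degree is at most $p^{\dim Y}$. In (b), it is $Z\cap\pi^{-1}(A)$, whose degree is at most $\deg Z$. When the dimensions agree, it consists of exactly $e\deg Y$ points. ∎

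**Claim C.2.** *Let $B\subseteq X$ be a ball such that $X$ lies in the concentric ball $\kappa$ times as large. If $h$ is a complex polynomial of degree at most $p$ with $\|h\|=1$, then $|h|\ge(16\kappa d)^{-p}$ on at least half of $B$.*

*Proof.* Chebyshev's growth bound, applied on lines through the center, gives $1\le(2\kappa)^p\sup_B|h|$. The Remez inequality of [BG73] states that, for measurable $E\subseteq B$ of positive volume,
$$\sup_B|h|\le\Big(\frac{4d\,\mathrm{vol}(B)}{\mathrm{vol}(E)}\Big)^p\sup_E|h|.$$
Both inequalities pass from real to complex polynomials by applying them to $\mathrm{Re}(e^{i\theta}h)$ for all $\theta$. Thus, for every $\tau<(16\kappa d)^{-p}$, the set $\{x\in B:|h(x)|\le\tau\}$ has less than half the volume of $B$. Letting $\tau$ increase to $(16\kappa d)^{-p}$ proves the claim. ∎
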